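# Minimax Optimality of Threshold Policies for Heat Storage under Unknown Serial Dependence and a Policy Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a heat storage that trades with a district heating network before each heat balance is observed. Two-threshold policies are known to be optimal when the balances are independent. We remove this assumption. Only the marginal laws are given, together with a copula that limits how well a balance can be predicted from the entire past. The extreme cases are independence and unrestricted dependence. For every such limit we prove that a two-threshold policy is minimax optimal among all history-dependent policies. The value of the game is the best threshold reward in one auxiliary model, in which the next balance is coupled to the rank of the storage level. The theorem also covers cash-balance and inventory models.

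Under regularity assumptions we construct a saddle point and show that the two thresholds coincide when dependence is unrestricted. We then give a policy-gradient algorithm that needs no inner minimization, with a global finite-sample bound on its worst-case optimality gap. An explicitly solved example shows the thresholds merging at a critical amount of dependence.

## 1. Introduction

Cold and dark hours come in spells, and a heat storage is most likely to run empty during such a spell. The distribution of the heat balance at a given hour is fairly easy to estimate. The joint distribution of all hours of a year is not.

Bäuerle and Döttling (2026) model a household that buys heat from a network, or sells heat to it, before the next balance of production and consumption is known. They prove that it is optimal to buy up to a lower threshold and sell down to an upper threshold, and they compute the thresholds by policy gradients. They offer this rule as a benchmark and as a controller for systems with few sensors. They also name independence of the balances among the significant restrictions of the model, and expect more realistic assumptions to complicate or destroy the threshold structure.

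For a known dependent law, the optimal decision does in general use the history. We ask what the household should do when it knows the hourly distributions but has only an upper bound on their dependence. The answer is that it should still use two thresholds, although different ones. Memory, randomization and forecasts cannot improve its guarantee.

*Related literature.* Two-threshold policies for independent disturbances go back to cash-balance theory (Eppen and Fama, 1969). Robust Markov decision processes admit dynamic programming when the ambiguity set is rectangular, meaning that nature chooses a conditional law separately after each history (Iyengar, 2005; Bäuerle and Glauner, 2022). Klabjan, Simchi-Levi and Song (2013) obtain history-dependent $(s,S)$ policies in this way. Fixed marginals tie the histories together, so our set is not rectangular. For general non-rectangular sets, even evaluating a policy is NP-hard (Wiesemann, Kuhn and Rustem, 2013). The policy-gradient scheme of Li, Kuhn and Sutter (2023) requires a robust evaluation subroutine, and their bound for the globally optimal subroutine is exponential in the dimension.

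Threshold structure need not survive in non-rectangular models. Xin and Goldberg (2013) give an inventory example, with independent demands and moment constraints, in which no base-stock policy is minimax. Xin and Goldberg (2015) solve the model with martingale demand and ask for a theory of how the assumed dependence affects policy and cost. Nylöf et al. (2026) prove optimality of affine policies in robust linear-quadratic control with correlated noise.

Known marginals with unknown dependence have been studied for static decisions (Agrawal et al., 2012) and for screening (Carroll, 2017). The closest sequential result we know is that of Müller and Rüschendorf (2001), who determine the extreme values of an optimal stopping problem with given marginals.

Several of our tools are classical. The dependence bound is a form of the Schur order for conditional distributions (Ansari and Rüschendorf, 2021). The role of conditionally increasing copulas in comparing sums is due to Müller and Scarsini (2001). We use martingale duality as in Rockafellar and Wets (1976), and our pooling of ranks resembles the ironing of Myerson (1981). The algorithm combines the pathwise estimator of Bäuerle and Döttling with sample reordering (Iman and Conover, 1982; Arbenz, Hummel and Mainik, 2012). The convergence theory of Chen, Hu and Zhao (2024), used in the independent case, relies on a Bellman recursion with a fixed transition law and does not apply here.

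*Our contribution.* First, we prove that two thresholds are minimax optimal for arbitrary integrable marginals and every level of dependence (Theorem 3.1). To our knowledge this is new even for the classical multi-period inventory model (Corollary 3.2). Under regularity assumptions we characterize all minimax thresholds and construct a least favourable process (Theorem 3.5).

Second, we bound the worst-case loss of any threshold vector by the gradient of a single smooth function (Lemma 4.1). This yields an algorithm whose effort is polynomial in the horizon and the inverse accuracy (Theorem 4.4 and Corollary 4.5).

Our criterion is the worst-case expected reward at time zero. We do not treat charging-rate limits or delays longer than one period.

*Outline of the paper.* Section 2 formulates the game and Section 3 solves it. Section 4 presents the algorithm and Section 5 an example. The proofs for Sections 3 and 4 are in the appendix.

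## 2. The prosumer heat storage problem as a game against nature

We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and $[x]_a^b=\min\{b,\max\{a,x\}\}$. The total variation of $f\colon\mathbb R\to\mathbb R$ is $\operatorname{TV}(f)$. If it is finite, $f(\pm\infty)$ denote the limits of $f$. For concave $c$, the symbol $c'$ means the left derivative. Quantile functions are left-continuous, so $F^{-1}(u)\le x$ if and only if $u\le F(x)$. The Wasserstein distance is $d(F,\tilde F)=\int_0^1|F^{-1}-\tilde F^{-1}|\,du$.

Let $P>0$ be the capacity, $T$ the horizon and $\mathcal T'=\{0,\dots,T-1\}$. At time $t\in\mathcal T'$ the household trades to a level $Y_t\in[0,P]$, and then the balance $Z_{t+1}$ arrives. Put
$$
S_0=Z_0,\qquad S_{t+1}=Y_t+Z_{t+1},\qquad X_t=[S_t]_0^P .
$$
Thus $X_t$ is the content of the tank, and $Z_0$ encodes the initial state. With prices $0<p_{\rm out}\le p_{\rm in}<p_{\rm em}$, the reward of Bäuerle and Döttling is
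$$
\sum_{t\in\mathcal T'}\Big(-p_{\rm in}(Y_t-X_t)^++p_{\rm out}(Y_t-X_t)^--p_{\rm em}S_{t+1}^-\Big)+p_{\rm out}X_T .
$$
Up to the term $p_{\rm in}Z_0^--p_{\rm out}(Z_0-P)^+$, which no decision affects, this equals
$$
R=\sum_{t\in\mathcal T'}b_t(Y_t-S_t)+\sum_{t=1}^Tc_t(S_t),\qquad b_t(x)=-p_{{\rm in},t}\,x^++p_{{\rm out},t}\,x^-, \tag{2.1}
$$
with constant prices and
$$
c_t(s)=-(p_{\rm em}-p_{\rm in})s^--p_{\rm out}(s-P)^+\quad(1\le t<T),\qquad c_T(s)=-p_{\rm em}s^-+p_{\rm out}[s]_0^P .
$$
We call this the *storage model*. The *general model* is (2.1) with any real prices $p_{{\rm out},t}\le p_{{\rm in},t}$ and any concave Lipschitz functions $c_t$. It includes time-varying tariffs, holding costs and the cash-balance problem. We set $c_0=0$. All statements concern the general model unless we say otherwise.

**Assumption 2.1.** We are given distribution functions $F_0,\dots,F_T$ with finite means, and bivariate copulas $C_1,\dots,C_T$ that are concave in each argument separately.

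This assumption holds throughout.

**Definition 2.2.** A *scenario* $\mathbb P$ is a filtered probability space with adapted random variables $W_0,\dots,W_T$, each uniform on $(0,1)$, such that
$$
\mathbb P(A\cap\{W_t\le v\})\le C_t(\mathbb P(A),v)\qquad(A\in\mathcal F_{t-1},\ v\in[0,1],\ 1\le t\le T). \tag{2.2}
$$
Its heat balances are $Z_t=F_t^{-1}(W_t)$. A *control* is any adapted $[0,P]$-valued process $(Y_t)_{t\in\mathcal T'}$.

Condition (2.2) limits how strongly any event of the past can signal a low balance. No Markov property is assumed, and the filtration may contain weather forecasts.

**Example 2.3.**

(a) For $C_t(u,v)=uv$, applying (2.2) to $A$ and its complement shows that $W_t$ is independent of $\mathcal F_{t-1}$.

(b) For $C_t(u,v)=\min\{u,v\}$ the condition is void. Every joint law with the given marginals occurs.

(c) Let $C_t$ be the Gaussian copula with correlation $\rho\in[0,1]$. Then (2.2) admits every process whose normal scores are jointly Gaussian with one-step prediction variance at least $1-\rho^2$, whatever its memory. To see this, write the score as $\rho_tN+\sqrt{1-\rho_t^2}\,N'$, with $0\le\rho_t\le\rho$, $N$ known at time $t-1$, and $N'$ independent of the past. For given $\mathbb P(A)$, the left side of (2.2) is largest when $A$ is a lower tail of $N$. It then equals the Gaussian copula with correlation $\rho_t$, which is at most $C_t$.

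Let $\Theta$ be the set of vectors $\vartheta=(\underline\vartheta_t,\overline\vartheta_t)_{t\in\mathcal T'}$ with $0\le\underline\vartheta_t\le\overline\vartheta_t\le P$. The threshold policy $\pi^\vartheta$ chooses
$$
Y_t=\pi_t(S_t):=[S_t]_{\underline\vartheta_t}^{\overline\vartheta_t}=[X_t]_{\underline\vartheta_t}^{\overline\vartheta_t}.
$$
We call $(\underline\vartheta_t,\overline\vartheta_t]$ its *band* at time $t$. Define
$$
\ell_{\rm wc}(\vartheta)=\inf_{\mathbb P}\mathbb E_{\mathbb P}[R(\pi^\vartheta)],\qquad v^*=\inf_{\mathbb P}\sup_Y\mathbb E_{\mathbb P}[R(Y)].
$$
The first quantity is the guarantee of $\pi^\vartheta$. The second is the guarantee of a controller who is told the scenario and sees its whole filtration.

A history-dependent policy defines a control in every scenario, and so does a randomized policy once its random seed is fixed. Hence no policy guarantees more than $v^*$.

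## 3. Optimal policy

### 3.1. Structure for general marginals

Fix $\vartheta\in\Theta$. In the *rank model*, each balance is coupled to the rank of the current level. Formally, let $H_0=F_0$. Given $H_t$, put $s_t=H_t^{-1}$ and $y_t=\pi_t\circ s_t$, and let $H_{t+1}$ be the distribution function of
$$
y_t(U)+F_{t+1}^{-1}(W),\qquad (U,W)\sim C_{t+1}. \tag{3.1}
$$
The reward in the rank model is
$$
\ell_C(\vartheta)=\sum_{t\in\mathcal T'}\int_0^1b_t(y_t-s_t)\,du+\sum_{t=1}^T\int_0^1c_t(s_t)\,du .
$$
It is computed by one forward recursion of one-dimensional distributions.

**Theorem 3.1.** We have $\ell_{\rm wc}\le\ell_C$ on $\Theta$, and
$$
\max_{\vartheta\in\Theta}\ell_{\rm wc}(\vartheta)=v^*=\max_{\vartheta\in\Theta}\ell_C(\vartheta).
$$
In particular, a two-threshold policy is minimax optimal among all history-dependent randomized policies.

**Corollary 3.2.** Suppose that $Z_0\le P$, that $Z_1,\dots,Z_T\le0$, and that selling is forbidden, so $Y_t\ge S_t$ is required. Then a base-stock policy $Y_t=\max\{S_t,\underline\vartheta_t\}$ is minimax optimal.

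This is the multi-period inventory model with demands $-Z_t$ and convex holding and shortage costs $-c_t$. After a shift of the origin, $[0,P]$ can be any bounded range of order-up-to levels. Both results are proved in Appendix B.

### 3.2. The saddle point under Lipschitz assumptions

**Assumption 3.3.** There are $L,\alpha>0$ such that, for $t=0,\dots,T$, the function $F_t$ is $L$-Lipschitz, $F_t(-P)\ge\alpha$ and $1-F_t(P)\ge\alpha$.

This is Assumption 4.1 of Bäuerle and Döttling without independence and without the lower bound on the densities. Every initial law allowed there is the law of $[Z_0]_0^P$ for such a $Z_0$. Since $0\le y_t\le P$,
$$
\alpha\le\underline u_t:=H_t(\underline\vartheta_t)\le\overline u_t:=H_t(\overline\vartheta_t)\le1-\alpha .
$$

Let $\psi_t(u,x)=\inf\{v:\partial_1^+C_t(u,v)\ge x\}$ be the conditional quantile function of $C_t$. By concavity it is non-decreasing in $u$. For independent uniform variables $U,\xi$, the pair $(U,\psi_t(U,\xi))$ has law $C_t$. Put $\zeta_t(u,\xi)=F_t^{-1}(\psi_t(u,\xi))$ for $0<u<1$, with $\zeta_t(0,\cdot)=-\infty$ and $\zeta_t(1,\cdot)=\infty$.

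The transition operator of the rank model is
$$
(M_tf)(x)=\mathbb E\,f\big(\pi_t(x)+\zeta_{t+1}(H_t(x),\xi)\big).
$$
The argument of $f$ is non-decreasing in $x$. Hence $M_t$ preserves monotonicity and increases neither the supremum norm nor the total variation.

We define marginal values backwards by $\gamma_T=c_T'$ and
$$
a_t=M_t\gamma_{t+1},\qquad
\lambda_t(x)=\begin{cases}p_{{\rm in},t},&x\le\underline\vartheta_t,\\ a_t(x),&\underline\vartheta_t<x\le\overline\vartheta_t,\\ p_{{\rm out},t},&x>\overline\vartheta_t,\end{cases}
\qquad\gamma_t=c_t'+\lambda_t . \tag{3.2}
$$
Their averages over the buying and selling states are
$$
\underline a_t=\frac1{\underline u_t}\int_{(-\infty,\underline\vartheta_t]}a_t\,dH_t,\qquad
\overline a_t=\frac1{1-\overline u_t}\int_{(\overline\vartheta_t,\infty)}a_t\,dH_t .
$$

**Lemma 3.4.** Let Assumption 3.3 hold.

(a) Every $H_t$ is $L$-Lipschitz.

(b) The function $\ell_C$ is differentiable relative to $\Theta$, with
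$$
\partial_{\underline\vartheta_t}\ell_C=\underline u_t(\underline a_t-p_{{\rm in},t}),\qquad
\partial_{\overline\vartheta_t}\ell_C=(1-\overline u_t)(\overline a_t-p_{{\rm out},t}). \tag{3.3}
$$
There is $\beta<\infty$ such that, for all $\vartheta,\vartheta'\in\Theta$,
$$
\big|\ell_C(\vartheta')-\ell_C(\vartheta)-\langle\nabla\ell_C(\vartheta),\vartheta'-\vartheta\rangle\big|\le\tfrac\beta2\|\vartheta'-\vartheta\|_\infty^2 . \tag{3.4}
$$

(c) In the storage model, $0\le\gamma_t\le p_{\rm em}$ and $\operatorname{TV}(\gamma_t)\le3p_{\rm em}T$ for $t\ge1$. One may take $\beta=44p_{\rm em}LT^2$.

We call $\vartheta$ *stationary* if $\nabla\ell_C(\vartheta)$ lies in the normal cone $N_\Theta(\vartheta)$. This means that, for every $t$ and all $0\le\underline\eta\le\overline\eta\le P$,
$$
\underline u_t(\underline a_t-p_{{\rm in},t})(\underline\eta-\underline\vartheta_t)+(1-\overline u_t)(\overline a_t-p_{{\rm out},t})(\overline\eta-\overline\vartheta_t)\le0. \tag{3.5}
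$$
If $0<\underline\vartheta_t<\overline\vartheta_t<P$, then with $(U,W)\sim C_{t+1}$ and $Z=F_{t+1}^{-1}(W)$ the condition reads
$$
p_{{\rm in},t}=\mathbb E\big[\gamma_{t+1}(\underline\vartheta_t+Z)\mid U\le\underline u_t\big],\qquad
p_{{\rm out},t}=\mathbb E\big[\gamma_{t+1}(\overline\vartheta_t+Z)\mid U>\overline u_t\big].
$$
Under independence the conditioning disappears, and these become the charge and discharge equations of Bäuerle and Döttling.

We now define nature's strategy $\mathbb P^\vartheta$. Nature draws $W_0$ uniformly and runs a reference tank $(S_t)$ under $\pi^\vartheta$. At time $t$ it does the following, using fresh randomness for every draw.

1. It chooses a hidden rank $\tilde U_t$. If $S_t$ lies in the band, then $\tilde U_t=H_t(S_t)$. If $S_t\le\underline\vartheta_t$, then $\tilde U_t$ is uniform on $(0,\underline u_t)$. If $S_t>\overline\vartheta_t$, it is uniform on $(\overline u_t,1)$.
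2. If $\underline\vartheta_t=\overline\vartheta_t$ and $\underline a_t-\overline a_t>p_{{\rm in},t}-p_{{\rm out},t}$, it replaces $\tilde U_t$ by a uniform variable on $(0,1)$ with probability
$$\chi_t=1-\frac{p_{{\rm in},t}-p_{{\rm out},t}}{\underline a_t-\overline a_t}.$$
3. It sets $W_{t+1}=\psi_{t+1}(\tilde U_t,\xi_{t+1})$ with $\xi_{t+1}$ uniform.

The filtration is $\mathcal F_t=\sigma(W_0,\dots,W_t)$. The balances depend only on the reference tank, so they do not react to what the household actually does.

**Theorem 3.5.** Under Assumption 3.3, the following are equivalent for $\vartheta\in\Theta$:

(i) $\vartheta$ is stationary;

(ii) $\vartheta$ maximizes $\ell_C$;

(iii) $\ell_{\rm wc}(\vartheta)=v^*$.

In this case $(\pi^\vartheta,\mathbb P^\vartheta)$ is a saddle point. That is, for every control $Y$ in $\mathbb P^\vartheta$ and every scenario $\mathbb P$,
$$
\mathbb E_{\mathbb P^\vartheta}[R(Y)]\le\mathbb E_{\mathbb P^\vartheta}[R(\pi^\vartheta)]=\ell_C(\vartheta)\le\mathbb E_{\mathbb P}[R(\pi^\vartheta)]. \tag{3.6}
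$$

The proof is in Appendix A. The least favourable process sends low balances to tanks that are already low, which creates spells. Whenever the reference tank trades, nature reshuffles the rank. This removes the information that a more elaborate controller could have used profitably.

**Corollary 3.6.** Consider the storage model under Assumption 3.3 with $C_t(u,v)=\min\{u,v\}$ for all $t$. Then every minimax threshold vector satisfies $\underline\vartheta_t=\overline\vartheta_t$ for all $t$. Consequently $v^*$ is the maximum of the concave function $\theta\mapsto\mathbb E[R]$ over deterministic schedules $(Y_t)=\theta\in[0,P]^T$.

For example, with Gaussian marginals and no information on dependence, the tank should be reset to a target level every hour. The expected reward of such a schedule is the same in all scenarios. This parallels the optimality of separate sales in Carroll (2017).

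## 4. Approximate minimax solution via policy gradients

In this section we consider the storage model under Assumption 3.3 and write $p=p_{\rm em}$. The proofs are in Appendix C.

The first lemma shows that the gradient of $\ell_C$ controls the loss against all scenarios. We therefore never need to evaluate $\ell_{\rm wc}$.

**Lemma 4.1.** For every $\vartheta\in\Theta$,
$$
v^*-\ell_{\rm wc}(\vartheta)\le\frac{2TP}{\alpha}\min_{n\in N_\Theta(\vartheta)}\|\nabla\ell_C(\vartheta)-n\|_1 .
$$

To estimate the gradient, we simulate $N$ tanks together and sort them in each period.

**Definition 4.2.** Draw $S_0^1,\dots,S_0^N$ independently from $F_0$. At time $t$, give the tank with the $i$-th smallest level the rank $\hat U_t^n=(i-\frac12)/N$, breaking ties by index. With fresh independent uniform variables $\xi_{t+1}^n$, put
$$
S_{t+1}^n=\pi_t(S_t^n)+\zeta_{t+1}(\hat U_t^n,\xi_{t+1}^n).
$$
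Let $k>t$ be the first time at which $S_k^n$ is outside the band, with $k=T$ if this does not happen before $T$. Set
$$
\hat a_t^n=\begin{cases}p_{\rm em},&S_k^n\le0,\\ p_{\rm in},&k<T\text{ and }0<S_k^n\le\underline\vartheta_k,\\ 0,&S_k^n>P,\\ p_{\rm out},&\text{otherwise.}\end{cases}
$$
The sample gradient $\widehat\nabla_N(\vartheta)$ has, for each $t\in\mathcal T'$, the two components
$$
\frac1N\sum_{n=1}^N\mathbf 1_{\{S_t^n\le\underline\vartheta_t\}}(\hat a_t^n-p_{\rm in}),\qquad
\frac1N\sum_{n=1}^N\mathbf 1_{\{S_t^n>\overline\vartheta_t\}}(\hat a_t^n-p_{\rm out}).
$$

One batch costs $O(TN\log N)$ operations, counting an evaluation of $\zeta_t$ as one. Sorting makes the tanks dependent and the estimator biased, but its error remains of order $N^{-1/2}$.

**Lemma 4.3.** Every component of $\widehat\nabla_N(\vartheta)-\nabla\ell_C(\vartheta)$ has $L^2$-norm at most $51pT^3/\sqrt N$.

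**Algorithm 1 (projected policy gradient with sorted batches).** Choose $\vartheta^{(0)}\in\Theta$ and put $\beta=44pLT^2$. For $k=0,\dots,K-1$, draw a fresh batch and set
$$
\vartheta^{(k+1)}=\operatorname{proj}_\Theta\Big(\vartheta^{(k)}+\beta^{-1}\widehat\nabla_N(\vartheta^{(k)})\Big).
$$
Return a vector $\hat\vartheta$ chosen uniformly from $\vartheta^{(1)},\dots,\vartheta^{(K)}$.

**Theorem 4.4.** For all copulas as in Assumption 2.1, the output of Algorithm 1 satisfies
$$
\mathbb E\big[v^*-\ell_{\rm wc}(\hat\vartheta)\big]\le\frac{pP}{\alpha}\left(76\,T^3\sqrt{\frac{LP}{K}}+\frac{1020\,T^5}{\sqrt N}\right). \tag{4.1}
$$

We have not optimized the constants or the powers of $T$. The next result allows estimated marginals and removes Assumption 3.3 from the true model.

**Corollary 4.5.** Let the true marginals $F_t$ be arbitrary with finite means. Run Algorithm 1 with integrable marginals $\tilde F_t$ that satisfy Assumption 3.3. Then (4.1) holds for the true model after adding $2p\sum_{t=0}^Td(F_t,\tilde F_t)$ to its right side.

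For instance, fix $0<\varepsilon<\frac12$ and define $\tilde F_t$ as follows. With probability $1-2\varepsilon$, add independent uniform noise on $[0,\varepsilon P]$ to $Z_t$. Otherwise, draw uniformly from $[-2P,-P]\cup[P,2P]$. Then one may take $\alpha=\varepsilon$ and $LP=1/\varepsilon$, and
$$d(F_t,\tilde F_t)\le\varepsilon(5P+2\mathbb E|Z_t|).$$
So for arbitrary marginals, an expected gap $\delta$ is reached with effort polynomial in $T$ and $p(P+\max_t\mathbb E|Z_t|)/\delta$.

## 5. An explicit example

Let $P=10$, $p_{\rm out}=1$, $p_{\rm in}=2$ and $p_{\rm em}=3$. Let $Z_1,\dots,Z_T$ be uniform on $[-12,12]$. For $\varepsilon\in[0,1]$ take
$$
C_t(u,v)=(1-\varepsilon)uv+\varepsilon\min\{u,v\},\qquad\omega=\sqrt{1-\varepsilon}.
$$
We choose boundary conditions that make the solution constant in time. The tank must be returned to level $5$ at time $T$ at the usual prices. The variable $Z_0$ is symmetric about $5$, satisfies Assumption 3.3, and has density $\omega/24$ on $[0,10]$.

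Consider the thresholds $5\pm h$ with $0\le h\le5$. We claim that every $H_t$ is symmetric about $5$ with density $\omega/24$ on the band. Suppose this holds at time $t$. With probability $1-\varepsilon$ the next balance is independent of the rank, which contributes density $1/24$ on the band. With probability $\varepsilon$ it equals $24(U-\frac12)$. In that case a level $5+x$ in the band moves to $5+(1+\omega)x$, and levels outside the band stay outside on the same side. The new density on the band is therefore
$$
\frac{1-\varepsilon}{24}+\frac{\varepsilon\omega}{24(1+\omega)}=\frac\omega{24}.
$$
This proves the claim and gives $\underline u_t=(12-\omega h)/24$.

By symmetry, $\gamma_{t+1}(5+x)+\gamma_{t+1}(5-x)=3$ almost everywhere, so $\int_0^{10}\gamma_{t+1}=15$. An independent move from $5-h$ thus has mean marginal value $\frac32+\frac h8$. A move with $Z=24(U-\frac12)$ from a buying state has marginal value $3$ if $U\le(7+h)/24$, and $2$ otherwise. Hence
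$$
\underline a_t-p_{\rm in}=p_{\rm out}-\overline a_t=r(h):=-(1-\varepsilon)\frac{4-h}{8}+\varepsilon\min\Big\{1,\frac{7+h}{12-\omega h}\Big\}.
$$
By Theorem 3.5, the thresholds $5\pm h$ are minimax if $r(h)=0$, or if $h=0$ and $r(0)\ge0$. The second case occurs exactly when $\varepsilon\ge6/13$. The following values hold for every horizon.

| $\varepsilon$ | $0$ | $0.1$ | $0.2$ | $0.3$ | $0.4$ | $\ge6/13$ |
|---|---|---|---|---|---|---|
| $\underline\vartheta_t$ | 1 | 1.889 | 2.825 | 3.639 | 4.467 | 5 |
| $\overline\vartheta_t$ | 9 | 8.111 | 7.175 | 6.361 | 5.533 | 5 |

Formula (3.3) gives $d\ell_C/dh=-\frac T{12}(12-\omega h)r(h)$. For $\varepsilon=1$, integrating over $[0,4]$ shows that the thresholds $(1,9)$, which are optimal under independence, fall short of the minimax guarantee by at least $3T$. For $\varepsilon=0$, the same computation shows that the single target $5$ loses only $8T/9$.

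## Appendix A. Proof of Theorem 3.5

**Proof of Lemma 3.4.** (a) The claim holds for $H_0=F_0$. Since $C_{t+1}$ is also concave in its second argument, we can write $(U,W)=(\varphi(W,\xi),W)$ in (3.1), where $\xi$ is independent of $W$ and $\varphi$ is non-decreasing in $W$. For fixed $\xi$, the map
$$w\mapsto y_t(\varphi(w,\xi))+F_{t+1}^{-1}(w)$$
grows by at least $(w'-w)/L$ between $w<w'$. It therefore falls into an interval of length $\delta$ with probability at most $L\delta$.

In particular $H_t(s_t(u))=u$, and $H_t(S)$ is uniform whenever $S\sim H_t$.

(b) By (3.2), all $\gamma_t$ and $a_t$ have finite variation. Let $\delta=\|\vartheta'-\vartheta\|_\infty$, and let $\Delta$ denote the change of a quantity when $\vartheta$ is replaced by $\vartheta'$. Clipping is non-expansive in the maximum norm of its three arguments. Random variables that differ by at most $\delta$ have quantile functions that differ by at most $\delta$. By induction,
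$$|\Delta s_t|\le\delta,\qquad|\Delta y_t|\le\delta .$$
We expand three expressions. All integrals are over $u\in(0,1)$.

*Step 1: the functions $c_t$.* By concavity and (a),
$$
\Big|\int\Delta[c_t(s_t)]-\int c_t'(s_t)\Delta s_t\Big|\le\delta\int\big(c_t'(s_t-\delta)-c_t'(s_t+\delta)\big)\le2L\delta^2\operatorname{TV}(c_t'). \tag{A.1}
$$

*Step 2: the trades.* Write
$$
\begin{aligned}
\Delta(\underline\vartheta_t-s_t)^+&=\mathbf 1_{\{s_t\le\underline\vartheta_t\}}(\Delta\underline\vartheta_t-\Delta s_t)+e_1,\\
\Delta(s_t-\overline\vartheta_t)^+&=\mathbf 1_{\{s_t>\overline\vartheta_t\}}(\Delta s_t-\Delta\overline\vartheta_t)+e_2 .
\end{aligned}
$$
Then $|e_1|\le(2\delta-|s_t-\underline\vartheta_t|)^+$, so $\int|e_1|\le4L\delta^2$. The same bound holds for $e_2$. Since $y_t=s_t+(\underline\vartheta_t-s_t)^+-(s_t-\overline\vartheta_t)^+$, we obtain
$$
\int\Delta[b_t(y_t-s_t)]+\int a_t(s_t)\Delta y_t=\int\lambda_t(s_t)\Delta s_t+\langle g_t,\Delta\vartheta_t\rangle+e. \tag{A.2}
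$$
Here $g_t$ is the pair of right sides in (3.3), and
$$|e|\le4L\delta^2\big(\|a_t-p_{{\rm in},t}\|_\infty+\|a_t-p_{{\rm out},t}\|_\infty\big).$$

*Step 3: re-ranking has a second-order effect.* Let $S$ and $S'$ be the variables (3.1) for $\vartheta$ and $\vartheta'$, built from the same pair $(U,W)$. We claim that, for $f$ of finite variation,
$$
\Big|\int f(s_{t+1})\Delta s_{t+1}-\mathbb E[f(S)(S'-S)]\Big|\le4L\delta^2\operatorname{TV}(f). \tag{A.3}
$$
For constant $f$ the left side vanishes. Next let $f=\mathbf 1_{(-\infty,x]}$ and $w=H_{t+1}(x)$. We may assume $0<w<1$, since otherwise $f(S)$ is almost surely constant.

Let $q,q'$ be the $w$-quantiles of $S,S'$, and put $A=\{S\le q\}$ and $A'=\{S'\le q'\}$. Both events have probability $w$, and $f(S)=\mathbf 1_A$ almost surely. The difference in (A.3) equals
$$
\mathbb E[S'\mathbf 1_{A'}]-\mathbb E[S'\mathbf 1_A]=\mathbb E[(S'-q')(\mathbf 1_{A'}-\mathbf 1_A)].
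$$
Where the indicators differ, $|S'-q'|\le2\delta$. By (a), the absolute value is at most $L\int_{-2\delta}^{2\delta}|z|\,dz=4L\delta^2$. Outside a countable set, a general $f$ is a constant plus a signed mixture of such indicators, of total mass at most $\operatorname{TV}(f)$. This proves (A.3).

For $f=\gamma_{t+1}$, the expectation in (A.3) is $\int a_t(s_t)\Delta y_t$. Now sum (A.1) and (A.2) over $t$. Since $\gamma_t=c_t'+\lambda_t$ and $\Delta s_0=0$, the terms containing $\Delta s$ and $\Delta y$ cancel up to the errors in (A.3). This gives (3.4) with gradient $(g_t)_t$.

(c) For $t\ge1$, the function $\gamma_t$ equals $p_{\rm em}$ on $(-\infty,0]$ and $0$ on $(P,\infty)$. In between it equals $p_{\rm in}$, $p_{\rm out}$ or $a_t$. By induction, $0\le\gamma_t\le p_{\rm em}$.

Moreover $\operatorname{TV}(c_t')\le p_{\rm em}$ and $\operatorname{TV}(\lambda_t)\le\operatorname{TV}(\gamma_{t+1})+2p_{\rm em}$, which gives the variation bound. The errors in (A.1)–(A.3) add up to at most
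$$(2T+8T+12T^2)p_{\rm em}L\delta^2\le22p_{\rm em}LT^2\delta^2 .\qquad\square$$

**Lemma A.1.** If (3.5) holds at all times after $t$, then $\gamma_{t+1}$ and $a_t$ are non-increasing. If it also holds at time $t$, then $\lambda_t$ is non-increasing with values in $[p_{{\rm out},t},p_{{\rm in},t}]$.

*Proof.* We use backward induction, starting from the non-increasing function $\gamma_T$. If $\gamma_{t+1}$ is non-increasing, so is $a_t=M_t\gamma_{t+1}$.

If the band is empty, the claim about $\lambda_t$ is immediate. Otherwise we may raise $\underline\vartheta_t$ or lower $\overline\vartheta_t$ in (3.5), which gives $\underline a_t\le p_{{\rm in},t}$ and $\overline a_t\ge p_{{\rm out},t}$. On the band we then have
$$p_{{\rm out},t}\le\overline a_t\le a_t\le\underline a_t\le p_{{\rm in},t}.$$
Thus $\lambda_t$ is non-increasing, and so is $\gamma_t=c_t'+\lambda_t$. $\square$

**Proof of Theorem 3.5.**

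*Step 1: for every $\vartheta$, the construction $\mathbb P^\vartheta$ is a scenario in which $\pi^\vartheta$ earns $\ell_C(\vartheta)$.*

Suppose that $S_t\sim H_t$. Then $\tilde U_t$ is uniform, and $y_t(\tilde U_t)=\pi_t(S_t)$ almost surely. The second rule of the construction preserves both facts, because it is used only when $y_t$ is constant. Hence
$$S_{t+1}=y_t(\tilde U_t)+\zeta_{t+1}(\tilde U_t,\xi_{t+1})\sim H_{t+1},$$
and $W_{t+1}$ is uniform. By induction, the expected reward is $\ell_C(\vartheta)$.

For fixed $v$, the function $\kappa(u)=\Pr(\psi_{t+1}(u,\xi)\le v)$ is non-increasing. So for $A\in\mathcal F_t$,
$$
\mathbb P^\vartheta(A\cap\{W_{t+1}\le v\})=\mathbb E[\mathbf 1_A\kappa(\tilde U_t)]\le\int_0^{\mathbb P^\vartheta(A)}\kappa(u)\,du=C_{t+1}(\mathbb P^\vartheta(A),v).
$$
This is (2.2). In particular, $\ell_{\rm wc}\le\ell_C$.

In Steps 2 and 3, let $\vartheta$ be stationary.

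*Step 2: no scenario is worse for $\pi^\vartheta$.* Put $G_T=c_T$ and
$$
h_t(y)=\int_{\underline\vartheta_t}^ya_t(x)\,dx,\qquad G_t(s)=c_t(s)+b_t(\pi_t(s)-s)+h_t(\pi_t(s)).
$$
Each $G_t$ is Lipschitz, with $G_t'=\gamma_t$ almost everywhere. Along every path of $\pi^\vartheta$,
$$
R=G_0(Z_0)+\sum_{t\in\mathcal T'}\big(G_{t+1}(Y_t+Z_{t+1})-h_t(Y_t)\big). \tag{A.4}
$$
If we take expectations with $(Y_t,Z_{t+1})$ replaced by $(y_t(U),F_{t+1}^{-1}(W))$ from (3.1), we obtain $\ell_C(\vartheta)$. We show that this replacement does not increase the expectation of any summand.

Since $Y_t\in[\underline\vartheta_t,\overline\vartheta_t]$, the summand equals
$$
G_{t+1}(\underline\vartheta_t+Z_{t+1})+\int_{\underline\vartheta_t}^{\overline\vartheta_t}\mathbf 1_{\{Y_t>x\}}\big(\gamma_{t+1}(x+Z_{t+1})-a_t(x)\big)\,dx .
$$
The mean of the first term depends only on $F_{t+1}$.

Fix $x\in(\underline\vartheta_t,\overline\vartheta_t)$ and put $m(u)=\mathbb E\,\gamma_{t+1}(x+\zeta_{t+1}(u,\xi))$. By Lemma A.1, $m$ is non-increasing, and by definition $a_t(x)=m(H_t(x))$. The function $w\mapsto\gamma_{t+1}(x+F_{t+1}^{-1}(w))$ is bounded and non-increasing. Almost everywhere, it is therefore a constant plus a positive mixture of indicators $\mathbf 1_{[0,v]}$. Applying (2.2) to $A=\{Y_t\le x\}$ and passing to the complement gives
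$$
\mathbb E_{\mathbb P}\big[\mathbf 1_{\{Y_t>x\}}\gamma_{t+1}(x+Z_{t+1})\big]\ge\int_{\mathbb P(A)}^1m(u)\,du .
$$
Hence the mean of the integrand at $x$ is at least
$$
\int_{\mathbb P(A)}^1\big(m(u)-m(H_t(x))\big)\,du\ \ge\ \int_{H_t(x)}^1\big(m(u)-m(H_t(x))\big)\,du .
$$
The last inequality holds because $m(u)-m(H_t(x))$ is non-negative to the left of $H_t(x)$ and non-positive to its right.

The right side is exactly the mean of the integrand in the rank model, since $y_t(U)>x$ if and only if $U>H_t(x)$. Integrating over $x$ and summing in (A.4) proves the right inequality in (3.6).

*Step 3: no control is better in $\mathbb P^\vartheta$.* Let $(S_t,Y_t)$ be the reference path, and let $(\check S_t,\check Y_t)$ belong to any other control. For $\lambda\in[p_{{\rm out},t},p_{{\rm in},t}]$ we have $b_t(x)\le-\lambda x$ for all $x$. By Lemma A.1 we may take $\lambda=\lambda_t(S_t)$, and then equality holds at $x=Y_t-S_t$. Together with concavity of $c_t$, this gives
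$$
\begin{aligned}
&c_t(\check S_t)+b_t(\check Y_t-\check S_t)-c_t(S_t)-b_t(Y_t-S_t)\\
&\qquad\le\gamma_t(S_t)(\check S_t-S_t)-\lambda_t(S_t)(\check Y_t-Y_t).
\end{aligned}
$$
Likewise $c_T(\check S_T)-c_T(S_T)\le\gamma_T(S_T)(\check S_T-S_T)$. Now $\check S_0=S_0$, and $\check S_{t+1}-S_{t+1}=\check Y_t-Y_t$ is $\mathcal F_t$-measurable. Therefore
$$
\mathbb E[R(\check Y)-R(Y)]\le\sum_{t\in\mathcal T'}\mathbb E\big[D_t(\check Y_t-Y_t)\big],\qquad D_t:=\mathbb E[\gamma_{t+1}(S_{t+1})\mid\mathcal F_t]-\lambda_t(S_t).
$$
It suffices to show that $D_t(y-Y_t)\le0$ for all $y\in[0,P]$.

If $S_t$ lies in the band, then $D_t=0$. Put $\underline r=\underline a_t-p_{{\rm in},t}$ and $\overline r=\overline a_t-p_{{\rm out},t}$. When the second rule of the construction does not apply, $D_t=\underline r$ on $\{S_t\le\underline\vartheta_t\}$ and $D_t=\overline r$ on $\{S_t>\overline\vartheta_t\}$. There are three cases.

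*Case 1: $\underline\vartheta_t<\overline\vartheta_t$.* By (3.5), $\underline r\le0$, with equality unless $\underline\vartheta_t=0$. Similarly $\overline r\ge0$, with equality unless $\overline\vartheta_t=P$. The claim follows.

*Case 2: $\underline\vartheta_t=\overline\vartheta_t=\theta$ and $\underline r\le\overline r$.* For $y<\theta$, testing (3.5) with $(y,\theta)$ gives $0\le\underline r\le\overline r$. For $y>\theta$, testing with $(\theta,y)$ gives $\underline r\le\overline r\le0$. The claim follows.

*Case 3: $\underline\vartheta_t=\overline\vartheta_t=\theta$ and $\underline r>\overline r$.* Here the second rule applies. It preserves the weighted mean of the two values of $\mathbb E[\gamma_{t+1}(S_{t+1})\mid\mathcal F_t]$, and reduces their difference to
$$(1-\chi_t)(\underline a_t-\overline a_t)=p_{{\rm in},t}-p_{{\rm out},t}.$$
So $D_t$ is the constant $\underline u_t\underline r+(1-\overline u_t)\overline r$. Testing (3.5) with $(y,y)$ gives the claim.

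This proves the left inequality in (3.6).

*Step 4: the equivalences.* For stationary $\vartheta$, (3.6) yields
$$v^*\le\ell_C(\vartheta)\le\ell_{\rm wc}(\vartheta)\le v^* .$$
Thus (i) implies (iii). By Lemma 3.4, $\ell_C$ has a maximizer on the compact convex set $\Theta$, and every maximizer is stationary. Hence (ii) implies (i), and $\max\ell_C=v^*$. Finally, (iii) implies (ii) because $\ell_{\rm wc}\le\ell_C$. $\square$

## Appendix B. Proof of Theorem 3.1 and the corollaries in Section 3

**Proof of Theorem 3.1.** Let $F_t^{(n)}$ be the convolution of $F_t$ with a centred normal law of standard deviation $1/n$. These marginals satisfy Assumption 3.3, and $d(F_t^{(n)},F_t)\le1/n$.

The variables $W_t$, the filtration and the set of controls in a scenario do not depend on the marginals. The reward of a fixed control is Lipschitz in $(Z_0,\dots,Z_T)$, uniformly over controls. The reward of $\pi^\vartheta$ is jointly Lipschitz in $\vartheta$ and $(Z_0,\dots,Z_T)$. Hence $v^{*,(n)}\to v^*$, the functions $\ell_{\rm wc}^{(n)}$ converge uniformly to $\ell_{\rm wc}$, and $\ell_{\rm wc}$ is continuous.

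Using the same pair $(U,W)$ in (3.1) gives
$$d(H_{t+1}^{(n)},H_{t+1})\le d(H_t^{(n)},H_t)+1/n .$$
So $\ell_C^{(n)}\to\ell_C$ uniformly as well. For each $n$, the assertions hold by Theorem 3.5 and Step 1 of its proof. They pass to the limit, and the maxima are attained by continuity. $\square$

**Proof of Corollary 3.2.** Allow selling at the price $p_{{\rm out},t}=-\Gamma$, where $\Gamma=\sum_t\operatorname{Lip}(c_t)+\sum_t|p_{{\rm in},t}|$. Take minimax thresholds from Theorem 3.1, and raise all upper thresholds to $P$. The new policy is a base-stock policy and never sells.

Fix a path, and let $\Sigma$ be the total amount sold by the old policy. By induction, the levels and purchases of the two policies differ by at most $\Sigma$ at every time. The new policy saves $\Gamma\Sigma$ on sales and loses at most $\Gamma\Sigma$ on the other terms. It therefore guarantees $v^*$, and no policy guarantees more. $\square$

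**Proof of Corollary 3.6.** Here $\psi_t(u,\xi)=u$, so $a_t$ is the composition of $\gamma_{t+1}$ with a non-decreasing map. By backward induction, $a_t$ takes only the values $p_{\rm em},p_{\rm in},p_{\rm out},0$. By Assumption 3.3, $a_t(s_t(u))=p_{\rm em}$ for $u<\alpha$ and $a_t(s_t(u))=0$ for $u>1-\alpha$.

Let $\vartheta$ be minimax, hence stationary, and suppose that $\underline\vartheta_t<\overline\vartheta_t$. Then $\underline a_t\le p_{\rm in}<p_{\rm em}$. So $a_t$ takes a value below $p_{\rm in}$ at some buying state, and this value is at most $p_{\rm out}$. By Lemma A.1, $a_t\le p_{\rm out}$ at all selling states. It vanishes on a part of them that has positive probability. Hence $\overline a_t<p_{\rm out}$, which contradicts (3.5).

A policy with equal thresholds is a deterministic schedule, and (2.1) is concave in the schedule. $\square$

## Appendix C. Proof of the results in Section 4

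**Proof of Lemma 4.1.** We show that $\vartheta$ is exactly stationary for nearby time-dependent prices. The functions $c_t$ are kept fixed. The laws $H_t$ do not depend on the prices.

Fix $n=(\underline n_t,\overline n_t)_t\in N_\Theta(\vartheta)$ and put
$$
\varepsilon_t=\frac1\alpha\sum_{k=t}^{T-1}\|\nabla_{\vartheta_k}\ell_C(\vartheta)-n_k\|_1,\qquad\varepsilon_T=0 .
$$
We construct, backwards in time, prices $\tilde p_{{\rm out},t}\le\tilde p_{{\rm in},t}$ within $\varepsilon_t$ of the original prices such that (3.5) holds. Quantities for the new prices carry a tilde.

Suppose this has been done at all times after $t$. By (3.2), $\|\tilde a_t-a_t\|_\infty\le\varepsilon_{t+1}$. By Lemma A.1, $\tilde a_t$ is non-increasing. Put
$$
q_1=\tilde{\underline a}_t-\frac{\underline n_t}{\underline u_t},\qquad q_2=\tilde{\overline a}_t-\frac{\overline n_t}{1-\overline u_t}.
$$
With buying price $q_1$ and selling price $q_2$, the gradient block at time $t$ equals $n_t$, so (3.5) holds. By (3.3), $|q_1-p_{\rm in}|\le\varepsilon_t$ and $|q_2-p_{\rm out}|\le\varepsilon_t$. If $q_1\ge q_2$, we take these prices.

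Otherwise write $n_t=(\nu-\nu_0,\nu_P-\nu)$. Here $\nu,\nu_0,\nu_P\ge0$ are multipliers of the constraints $\underline\vartheta_t\le\overline\vartheta_t$, $\underline\vartheta_t\ge0$ and $\overline\vartheta_t\le P$, and they vanish for inactive constraints. Decrease $\nu$ continuously to zero. The vector stays in the normal cone, the buying price rises, and the selling price falls. At $\nu=0$ the prices are correctly ordered, since $\tilde{\underline a}_t\ge\tilde{\overline a}_t$. They therefore meet at some point of
$$[q_1,q_2]\subseteq[p_{\rm in}-\varepsilon_t,\ p_{\rm out}+\varepsilon_t].$$
As $p_{\rm out}\le p_{\rm in}$, this point is within $\varepsilon_t$ of both original prices. We take it as both new prices, which completes the induction.

By Theorem 3.5, $\tilde\ell_{\rm wc}(\vartheta)=\tilde v^*$. The functions $\tilde b_t-b_t$ are $\varepsilon_0$-Lipschitz, and $Y_t-S_t$ differs from $-Z_t$ by at most $P$. So for every scenario and control, $\mathbb E[\tilde R-R]$ lies within $TP\varepsilon_0$ of the constant $\sum_t\mathbb E[(\tilde b_t-b_t)(-Z_t)]$. It follows that $v^*-\ell_{\rm wc}(\vartheta)\le2TP\varepsilon_0$. $\square$

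**Proof of Lemma 4.3.** Let $\mathcal G_t$ be the $\sigma$-field generated by the batch up to time $t$. Let $\hat H_t$ be the empirical distribution function of $S_t^1,\dots,S_t^N$, and put $e_t=\|\hat H_t-H_t\|_\infty+1/N$.

*Step 1: one transition.* We claim that, for $f$ of finite variation,
$$
\frac1N\sum_n\Big|\mathbb E[f(S_{t+1}^n)\mid\mathcal G_t]-M_tf(S_t^n)\Big|\le2\operatorname{TV}(f)\,e_t, \tag{C.1}
$$
$$
\Big|\frac1N\sum_n\mathbb E[f(S_{t+1}^n)\mid\mathcal G_t]-\int f\,dH_{t+1}\Big|\le\operatorname{TV}(f)\,e_t. \tag{C.2}
$$
By the Jordan decomposition we may assume that $f$ is non-increasing. Define $m(u)=\mathbb E f(y_t(u)+\zeta_{t+1}(u,\xi))$ on $(0,1)$, and extend it by $f(-\infty)$ to the left and $f(\infty)$ to the right. Then $m$ is non-increasing and $\int_0^1m=\int f\,dH_{t+1}$.

Put $\delta=e_t-\frac1{2N}$. Since $\hat H_t(S_t^n-)\le\hat U_t^n\le\hat H_t(S_t^n)$ and $H_t$ is continuous, we have $|\hat U_t^n-H_t(S_t^n)|<\delta$. Thus
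$$s_t(\hat U_t^n-\delta)\le S_t^n\le s_t(\hat U_t^n+\delta)$$
whenever the arguments lie in $(0,1)$. By monotonicity, both $\mathbb E[f(S_{t+1}^n)\mid\mathcal G_t]$ and $M_tf(S_t^n)$ lie between $m(\hat U_t^n+\delta)$ and $m(\hat U_t^n-\delta)$.

The ranks $\hat U_t^n$ are the midpoints of $N$ equal cells of $(0,1)$, so
$$
\frac1N\sum_nm(\hat U_t^n-\delta)\le\int_0^1m(u-e_t)\,du\le\int_0^1m+\operatorname{TV}(f)\,e_t .
$$
The symmetric lower bound holds for the average of $m(\hat U_t^n+\delta)$. This proves (C.1) and (C.2).

*Step 2: the empirical distributions.* Given $\mathcal G_t$, the variables $S_{t+1}^n$ are independent. Symmetrization, followed by Doob's inequality for the random signs arranged in the order of the sample, gives
$$
\Big\|\sup_x\big|\hat H_{t+1}(x)-\mathbb E[\hat H_{t+1}(x)\mid\mathcal G_t]\big|\Big\|_{L^2}\le\frac4{\sqrt N}.
$$
The same bound holds for $\hat H_0-H_0$. Applying (C.2) to indicators of half-lines and using induction, we get
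$$\|e_t\|_{L^2}\le\frac{5(t+1)}{\sqrt N}\le\frac{5T}{\sqrt N}\qquad(t\in\mathcal T').$$

*Step 3: the gradient.* Consider the lower component at time $t$. For $k\ge t$, let $J_k^n$ be the indicator that $S_t^n\le\underline\vartheta_t$ and that $S_j^n$ lies in the band for all $t<j\le k$. Inside the band $\gamma_j=a_j$, and at the exit time $\gamma$ takes the value $\hat a_t^n$. Telescoping gives
$$
J_t^n\hat a_t^n=J_t^na_t(S_t^n)+\sum_{k=t}^{T-1}J_k^n\big(\gamma_{k+1}(S_{k+1}^n)-M_k\gamma_{k+1}(S_k^n)\big).
$$
Average over $n$, and split the $k$-th summand into its conditional mean given $\mathcal G_k$ and a centred part. The centred part has $L^2$-norm at most $p/(2\sqrt N)$. By (C.1) and Lemma 3.4(c), the conditional mean has $L^2$-norm at most $6pT\|e_k\|_{L^2}\le30pT^2/\sqrt N$.

By (3.3), the remaining error is $\int f\,d(\hat H_t-H_t)$ with $f=\mathbf 1_{(-\infty,\underline\vartheta_t]}(a_t-p_{\rm in})$. Its absolute value is at most $\operatorname{TV}(f)e_t\le4pTe_t$. The total $L^2$-error is therefore at most
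$$\frac{(\tfrac12T+30T^3+20T^2)\,p}{\sqrt N}\le\frac{51pT^3}{\sqrt N}.$$
The upper component is treated in the same way. $\square$

**Proof of Theorem 4.4.** We combine Lemma 4.1 with the usual stationarity analysis of projected gradient methods (see Ghadimi, Lan and Zhang, 2016). By (3.4), both functions $\frac\beta2\|\cdot\|_2^2\pm\ell_C$ are convex on the convex body $\Theta$. Hence $\nabla\ell_C$ is $\beta$-Lipschitz in the Euclidean norm.

Put $\Delta_k=\vartheta^{(k+1)}-\vartheta^{(k)}$ and $E_k=\widehat\nabla_N(\vartheta^{(k)})-\nabla\ell_C(\vartheta^{(k)})$. By Lemma 4.3,
$$\mathbb E\|E_k\|_2^2\le\sigma^2,\qquad\sigma:=51\sqrt{2T}\,pT^3/\sqrt N .$$
By the projection property, the vector $n_k=\widehat\nabla_N(\vartheta^{(k)})-\beta\Delta_k$ belongs to $N_\Theta(\vartheta^{(k+1)})$. In particular $\langle n_k,\Delta_k\rangle\ge0$. With (3.4) this gives
$$
\ell_C(\vartheta^{(k+1)})-\ell_C(\vartheta^{(k)})\ge\frac\beta2\|\Delta_k\|_2^2-\|E_k\|_2\|\Delta_k\|_2\ge\frac\beta4\|\Delta_k\|_2^2-\frac{\|E_k\|_2^2}\beta .
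$$
By (3.3), $\|\nabla\ell_C\|_1\le pT$, so $\ell_C$ varies by at most $pPT$ on $\Theta$. Summing over $k$ yields
$$
\frac1K\sum_{k<K}\mathbb E\big[\beta^2\|\Delta_k\|_2^2\big]\le\frac{4\beta pPT}K+4\sigma^2 .
$$
Since $\|\nabla\ell_C(\vartheta^{(k+1)})-n_k\|_2\le2\beta\|\Delta_k\|_2+\|E_k\|_2$, Jensen's inequality gives
$$
\mathbb E\min_{n\in N_\Theta(\hat\vartheta)}\|\nabla\ell_C(\hat\vartheta)-n\|_2\le4\sqrt{\frac{\beta pPT}K}+5\sigma .
$$
Now apply Lemma 4.1 with $\|\cdot\|_1\le\sqrt{2T}\|\cdot\|_2$, and insert the values of $\beta$ and $\sigma$. This proves (4.1). $\square$

**Proof of Corollary 4.5.** Fix the future balances. By backward induction, the reward of $\pi^\vartheta$ from time $t$ onwards is a continuous piecewise linear function of $S_t$ with slopes in $\{p_{\rm em},p_{\rm in},p_{\rm out},0\}$. So $R(\pi^\vartheta)$ is $p$-Lipschitz in each $Z_t$.

The guarantees $\ell_{\rm wc}$ for the two families of marginals therefore differ by at most $p\sum_td(F_t,\tilde F_t)$, uniformly on $\Theta$. By Theorem 3.1, the same holds for the two values $v^*$. Adding both errors to (4.1) proves the claim. $\square$
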